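# Enumerating Inequivalent Submodels Is Hard for CTL without Next

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fröhlich and Meier identified two fragments of Computation Tree Logic (CTL) whose satisfying submodels can be listed with polynomial delay. Such a list may contain exponentially many submodels that no formula tells apart. We ask whether one can efficiently print a single submodel per class of logical equivalence.

If equivalence refers to any non-empty set of CTL operators without next, the answer is negative for both fragments unless P = NP, even for fixed formulas and at most three classes. For the existential fragment we obtain a dichotomy: finding two inequivalent solutions is NP-hard if the equivalence has no next operator, and takes polynomial time otherwise.

For the formula $\top$ and acyclic models of size $n$, we list all $N$ classes of full CTL-equivalence in time $2^{\operatorname{polylog}N}n^{O(1)}$. In the same setting, trace equivalence admits no bound $f(N)\,n^{O(1)}$ unless FPT = W[1].

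## 1 Introduction

A system can sometimes be made to meet its specification by disabling transitions. Fröhlich and Meier [8] proposed listing all ways of doing so as a debugging aid. They proved this task DelNP-complete for CTL and placed two fragments in DelP. These are the negation-free existential formulas, and the formulas built from AF and AG without Boolean connectives.

An enumeration algorithm must not repeat itself. In [8], two submodels count as different as soon as they differ in one transition. A user who reads the list may still see the same behaviour many times.

**Example 1.** A dispatcher hands a job to one of $m\ge3$ identically labelled workers. Each worker has transitions to two terminal states, labelled *ok* and *fail*. The formula $\mathsf{EF}\,\mathit{ok}$ has $4^m-2^m$ satisfying submodels. CTL can only see which of three sorts of worker occur: those that succeed, those that fail, and those that may do either. Hence there are just six solutions up to CTL-equivalence.

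**Contributions.** We study how far the tractability results of [8] survive when equivalent solutions count as duplicates. Let $n$ be the input size and $N$ the number of classes of solutions. Write $\equiv_{\mathcal O}$ for agreement on all formulas with temporal operators from $\mathcal O$, and $\equiv_\exists$ for agreement on the negation-free existential fragment.

| Specification | Equivalence | Models | Result | Theorem |
|---|---|---|---|---|
| one fixed existential formula | $\equiv_{\mathcal O}$ without next; $\equiv_\exists$; simulation; trace | acyclic | DelNP-hard with $N\le2$ | 6 |
| $\mathsf{AF}\,x$ | $\equiv_{\mathcal O}$ without next | all | DelNP-hard with $N\le3$ | 7 |
| $\top$ | $\equiv_\exists$ | all | DelNP-hard with $N=O(n)$ | 8 |
| $\top$ | $\equiv_\exists$; trace | acyclic | no time $f(N)n^{O(1)}$ unless FPT = W[1] | 8 |
| any existential formula | $\equiv_{\mathcal O}$ with next | all | first two solutions in polynomial time | 9 |
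| $\top$ | $\equiv_{\mathcal O}$ with next | acyclic | time $2^{\operatorname{polylog}N}n^{O(1)}$ | 14 |

We do not settle whether the last bound can be made polynomial. Theorem 15 shows that doing so would solve 3-colouring on $m$ edges in time $2^{O(m/\log m)}$.

**Related works.** Attie et al. [1] proved that repair by deletion is NP-complete for CTL. Wang et al. [13] enumerate equivalence classes of solutions with polynomial delay for a family of dynamic programming problems.

Closest to our question is the subgraph bisimulation problem, which Dovier and Piazza [6] proved NP-complete. It asks whether one prescribed class occurs. Such a result does not by itself obstruct enumeration, since there may be exponentially many other classes to print. Our reductions must also bound the total number of classes.

**Organisation.** Section 2 fixes notation. Section 3 proves the lower bounds, Section 4 treats equivalences with next, and Section 5 lists open cases.

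## 2 Preliminaries

**Computation Tree Logic.** We use the standard syntax and semantics [5, 8]. A model $\mathcal M=(W,R,\eta,r)$ is finite, has a total relation $R$, and has all worlds reachable from the root $r$. A *submodel* arises by deleting worlds and edges while keeping the root and these properties.

A *sink* is a world whose only successor is itself. A model is *acyclic* if its only cycles are the loops at sinks. A *trace* is the label sequence of an infinite path.

An *existential formula* is built from $\top$ and propositions using $\land,\lor,\mathsf{EX},\mathsf{EU},\mathsf{ER}$. We write $\mathsf{EF}\varphi$ for $\top\,\mathsf{EU}\,\varphi$.

**Equivalences.** Let $\mathcal O$ be a non-empty set of CTL operators. Two models are $\equiv_{\mathcal O}$-equivalent if they satisfy the same formulas built from $\mathcal O$ and arbitrary Boolean connectives. We call $\mathcal O$ *next-free* if it contains neither $\mathsf{EX}$ nor $\mathsf{AX}$. By the usual dualities, a next-free $\mathcal O$ can express $\mathsf{EF}$, or it can express both $\mathsf{EG}$ and $\mathsf{AF}$.

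Two models are $\equiv_\exists$-equivalent if they satisfy the same existential formulas. They are *trace equivalent* if their roots have the same traces.

A relation $Z$ between worlds is a *simulation* if $uZu'$ implies that $\eta(u)=\eta(u')$ and that every successor of $u$ is related to a successor of $u'$. A *positive simulation* requires only $\eta(u)\subseteq\eta(u')$. A *bisimulation* is a simulation whose converse is also one, and $\sim$ denotes bisimilarity. Models are compared at their roots. *Simulation equivalence* means simulation in both directions, and it implies trace equivalence.

**Proposition 2** (standard; see [2, 5, 9]).
1. If $\mathcal O$ contains $\mathsf{EX}$ or $\mathsf{AX}$, then $\equiv_{\mathcal O}$ is bisimilarity.
2. If a positive simulation relates $u$ to $u'$, every existential formula true at $u$ is true at $u'$.
3. Bisimilarity, the greatest simulation and CTL model checking are computable in polynomial time.

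The next lemma is a special case of stuttering equivalence [2]. Given a colouring of worlds, the *exits* of $v$ are the colours that occur as the first colour different from that of $v$ on some path from $v$.

**Lemma 3.** Colour the worlds of two acyclic models so that no sink shares its colour with a non-sink. Suppose that worlds of equal colour have equal labels and equal exits. Then worlds of equal colour satisfy the same formulas without $\mathsf{EX}$ and $\mathsf{AX}$.

*Proof.* Every path from a non-sink eventually leaves its colour. If $u$ and $u'$ have equal colours, we can therefore match a path from $u$, one exit at a time, by a path from $u'$ with the same colour sequence up to repetitions. Until and release are insensitive to repetitions, so the claim follows by induction on formulas. ∎

**Enumeration complexity.** An algorithm is *output-polynomial* if its total time is polynomial in $n$ and the number of solutions. DelP is the class of problems enumerable with polynomial delay, and DelNP additionally allows polynomial-size queries to an NP oracle. A *D-reduction* enumerates one problem with polynomial delay, given an oracle that returns successive solutions of another on polynomial-size inputs (see [8]).

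We call enumeration of classes *DelNP-hard* if it is hard under D-reductions for every choice of representatives.

**Observation 4.** Suppose an NP-hard problem can be mapped in polynomial time to instances with polynomially many classes, and its answer can be read in polynomial time from any system of representatives. Then listing the classes is DelNP-hard, and it is not output-polynomial unless P = NP.

Indeed, every NP query can then be answered by requesting polynomially many solutions.

## 3 Complexity of Enumerating Inequivalent Submodels

For an equivalence $\equiv$ we consider the following problem.

> **Problem:** E-Classes$(\equiv)$
> **Input:** A model $\mathcal M$ and a CTL formula $\varphi$
> **Task:** Output one member of each $\equiv$-class of submodels satisfying $\varphi$

**The existential fragment.** We start from the assignment ladder in the AG reduction of [8]. An existential formula cannot force any deletion from that ladder. We therefore arrange that the deletions encoding a satisfying assignment are the only way to leave the class of the full model.

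**Definition 5.** Let $\psi$ be a CNF with variables $1,\dots,k$ and non-empty clauses $C_1,\dots,C_m$, where $m\ge1$. Let $i_j$ be the largest variable in $C_j$.

The model $\mathcal M(\psi)$ has two sinks, labelled $x$ and $y$. Its *interior* worlds are all labelled $p$ and lie in layers $0,\dots,k+2$.

- The *ladder* has $g$ in layer $0$, worlds $w_i^0,w_i^1$ in layer $i$ for $1\le i\le k$, and $f$ in layer $k+1$. It contains all edges from one of its layers to the next.
- The *escape track* is $e_2\to\dots\to e_{k+1}=:e$, with $e_i$ in layer $i$. There are edges $w_i^a\to e_{i+1}$ for all $i,a$.
- The $j$th *clause track* is $c_{j,0}\to\dots\to c_{j,i_j-1}$, with $c_{j,i}$ in layer $i$. There is an edge $c_{j,i-1}\to w_i^a$ whenever giving variable $i$ the value $a$ satisfies $C_j$.
- Layer $k+2$ consists of $t_x$ and $t_y$, each leading to the corresponding sink. Their incoming edges are $e\to t_x$, $e\to t_y$ and $f\to t_y$.

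The *control* worlds are $s_0,\dots,s_m$, $q_1,\dots,q_m$, $z$ and $b$, each labelled by its letter. The root is $s_0$. The control edges are
$$s_0\to q_1\to s_1\to\dots\to q_m\to s_m\to z\to e,\qquad q_j\to c_{j,0},\qquad s_0\to b\to g.$$

The specification does not depend on $\psi$:
$$\varphi_0:=\mathsf{EF}\,b\ \land\ \Big(\big(s\lor(q\ \mathsf{EU}\ (p\land\mathsf{EF}\,x))\big)\ \mathsf{EU}\ (z\land\mathsf{EF}\,y)\Big).$$

**Theorem 6.** Let $\equiv$ be $\equiv_{\mathcal O}$ for a next-free $\mathcal O$, or $\equiv_\exists$, or simulation equivalence, or trace equivalence. The submodels of $\mathcal M(\psi)$ satisfying $\varphi_0$ form two $\equiv$-classes if $\psi$ is satisfiable, and one otherwise. Hence E-Classes$(\equiv)$ is DelNP-hard for $\varphi_0$ on acyclic models, and is not output-polynomial unless P = NP.

*Proof.* A submodel satisfies $\varphi_0$ exactly if it keeps all control edges, keeps $e\to t_y$, and lets every $c_{j,0}$ reach $x$. It then also keeps $e\to t_x$.

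In such a submodel, call an interior world *rich* if it reaches $e$, and *poor* if it does not reach $x$. Every interior world except $t_x$ is exactly one of the two. The worlds $e$ and $c_{j,0}$ are rich. We show that the class of the submodel records precisely whether $g$ is rich.

*Different status gives different classes.* Richness of $g$ is expressed at the root by $\mathsf{EF}(b\land\mathsf{EF}\,x)$, and also by $\mathsf{EG}(\lnot q\land\lnot y)$. It also means that some trace contains both $b$ and $x$. Each equivalence in the theorem therefore detects it.

*Equal status gives equal classes.* Take two satisfying submodels that agree on the status of $g$. Use the colours rich and poor, and colour each remaining world by its name.

The only exit of a poor world is the sink $y$. The exits of a rich world are exactly $t_x$ and poor: no others are possible, and both occur at $e$, which it reaches through rich worlds. The remaining worlds have the same exits in both submodels. Lemma 3 now handles every next-free $\mathcal O$.

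For the other equivalences, relate $u$ in the first submodel to $u'$ in the second if they lie in the same layer $i\le k+1$ and either $u$ is poor or $u'$ is rich. Relate all other worlds to themselves. This is a simulation:

- In layers up to $k$, a rich $u'$ has a rich successor, which answers every move.
- In layers up to $k$, a poor $u$ has only poor successors, so any successor of $u'$ answers.
- In layer $k+1$, the possible pairs are $(f,f)$, $(f,e)$ and $(e,e)$, and moves can be copied.
- Moves from all other worlds can be copied, because $g$, $e$ and each $c_{j,0}$ have equal status in both submodels.

By symmetry, the submodels are simulation equivalent. They are thus also trace equivalent and $\equiv_\exists$-equivalent.

*Counting the classes.* The full model satisfies $\varphi_0$, and $g$ is rich in it.

Suppose $g$ is poor in some satisfying submodel. A path from $g$ then runs through poor worlds $w_1^{1-a_1},\dots,w_k^{1-a_k}$ for some assignment $a$. A path from $c_{j,0}$ to $e$ leaves its clause track at a rich ladder world, which must be some $w_i^{a_i}$. Thus $a$ satisfies every $C_j$.

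Conversely, let $a$ satisfy $\psi$. At the worlds of the path $g,w_1^{1-a_1},\dots,w_k^{1-a_k}$, keep only the edges that follow it to $f$. Keep all edges elsewhere, and take the reachable part. Then $g$ is poor, while each $c_{j,0}$ reaches $x$ through some $w_i^{a_i}$ and the escape track. Observation 4 completes the proof. ∎

The formula $\varphi_0$ itself has no next operator, and a first solution is known in advance. All the difficulty lies in finding a second one.

**Fragment AF.** Here the specification forces acyclicity, which keeps the number of classes constant.

**Theorem 7.** For every next-free $\mathcal O$, E-Classes$(\equiv_{\mathcal O})$ is DelNP-hard for the formula $\mathsf{AF}\,x$, and is not output-polynomial unless P = NP. This holds on instances with at most three classes.

*Proof.* Given a digraph and distinct vertices $s,w,t$, it is NP-complete to decide whether some simple $s$–$t$ path visits $w$ [7].

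Replace the outgoing edges of $t$ by an edge to a new sink labelled $x$, and add loops at dead ends. Split $w$ into $w^-\to w^\circ\to w^+$, where $w^-$ takes the incoming edges and $w^+$ the outgoing ones. Label $w^\circ$ by $y$, leave the other vertices unlabelled, and take the part reachable from the root $s$.

A submodel satisfying $\mathsf{AF}\,x$ is acyclic, and all its paths end in the new sink. Give $w^\circ$ and the sink their own colours. Colour any other world *always*, *never* or *sometimes*, according to whether all, none, or only some of its paths visit $w^\circ$.

The only exit of *never* is the sink, and that of *always* is $w^\circ$. By acyclicity, the only exit of $w^\circ$ is *never*. The exits of *sometimes* are exactly *always* and *never*, since $w^-$ and $t$ have these colours. Lemma 3 leaves at most three classes.

If the required path exists, it yields a solution satisfying both $\mathsf{EF}\,y$ and $\mathsf{AF}\,y$. One of these is expressible with $\mathcal O$, so every member of its class contains $w^\circ$. Conversely, a solution containing $w^\circ$ contains the required path. Apply Observation 4. ∎

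**The trivial specification.** For some equivalences, no restriction on the operators of the specification helps.

**Theorem 8.** Fix the specification $\top$.
1. E-Classes$(\equiv_\exists)$ is DelNP-hard, and is not output-polynomial unless P = NP.
2. On acyclic models, neither $\equiv_\exists$ nor trace equivalence admits total time $f(N)n^{O(1)}$ for a computable $f$, unless FPT = W[1].

*Proof.* (1) We adapt the Hamiltonian path reduction for AX in [8]. Given a digraph $(V,E)$ and vertices $s\ne t$, make $t$ a sink labelled $x$. Add loops at dead ends and take $s$ as the root.

Let $d(u)\le\infty$ be the distance from $u$ to $t$ in a submodel. Between two submodels, the relation $d(u)\ge d(u')$ is a positive simulation: $u'$ answers along a shortest path to $t$ if there is one. The class is therefore determined by $d(s)$, so there are at most $|V|$ classes. Conversely, the formulas $\mathsf{EX}^i x$ determine $d(s)$. The value $|V|-1$ occurs exactly if there is a Hamiltonian $s$–$t$ path. Apply Observation 4.

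(2) Finding vertex-disjoint paths from $s_i$ to $t_i$, $1\le i\le k$, in an acyclic digraph is W[1]-hard in $k$. This follows from the edge-disjoint version [12] by passing to the line digraph.

By adding terminals and subdividing edges, we may assume that edges join consecutive layers, with the $s_i$ forming the first layer and the $t_i$ the last. Delete all vertices on no path between these two layers, and reject if a terminal is deleted. Add a root with edges to all $s_i$. Label $s_i$ by $y_i$, and make $t_i$ a sink labelled $\{x_1,\dots,x_i\}$.

In a submodel, let $A(u)$ be the set of $j$ such that $u$ reaches $t_j$. Put $\mu(u)=\max A(u)$. For an absent world, put $A(u)=\emptyset$ and $\mu(u)=0$.

The sets $A(s_i)$ determine the traces. If two submodels agree on all $\mu(s_i)$, relate the roots, each $s_i$ to itself, and worlds $u,u'$ of a common later layer whenever $\mu(u)\le\mu(u')$. This is a positive simulation, and there is one in each direction. Hence both equivalences have at most $2^{k^2}$ classes. Both preserve the formulas $\mathsf{EX}(y_i\land\mathsf{EF}\,x_j)$, and thus the values $\mu(s_i)$.

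Disjoint paths give a submodel with $\mu(s_i)=i$ for all $i$. Conversely, choose an $s_i$–$t_i$ path for each $i$ in such a submodel. If the paths for $i<j$ met, we would have $\mu(s_i)\ge j$. A list of representatives therefore decides the instance. ∎

## 4 What remains of the silver lining

We turn to operator sets containing $\mathsf{EX}$ or $\mathsf{AX}$, for which the equivalence is bisimilarity.

**The second solution.** The following proof uses the removal of dominated successors from simulation-based minimisation [3].

**Theorem 9.** Given any model and an existential formula $\varphi$, one can find two non-bisimilar satisfying submodels, or report that there are no two, in polynomial time.

*Proof.* A model simulates its submodels. So there is no solution unless $\mathcal M\models\varphi$, and we seek a solution not bisimilar to $\mathcal M$. Write $u\preceq u'$ if $u'$ simulates $u$ in $\mathcal M$.

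*Case 1: some world has non-bisimilar successors $u\preceq u'$.* At every world, keep one successor from each simulation class that is maximal among its successors. The relation $\preceq$ is a simulation from $\mathcal M$ into the result. Every world is therefore simulation equivalent to its old self, and the reachable part $\mathcal M^*$ satisfies $\varphi$.

In $\mathcal M^*$, distinct successors of a world are incomparable. The condition of Case 1 is invariant under bisimilarity, so $\mathcal M^*\not\sim\mathcal M$.

*Case 2: comparable successors are always bisimilar.* We claim that a submodel $\mathcal S$ is bisimilar to $\mathcal M$ exactly if each of its worlds keeps an edge into every $\sim$-class of $\mathcal M$ into which it had one. Sufficiency is immediate.

For necessity, suppose $(\mathcal S,v)\sim(\mathcal M,v)$, and let $u$ be a successor of $v$ in $\mathcal S$. Then $(\mathcal S,u)\sim(\mathcal M,u')$ for some successor $u'$ of $v$. Since $(\mathcal M,u)$ simulates $(\mathcal S,u)$, we have $u'\preceq u$. Hence $u'\sim u$, and so $(\mathcal S,u)\sim(\mathcal M,u)$. By induction from the root, this holds at every world of $\mathcal S$, and the claim follows.

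For each world $v$ and class $C$ containing some but not all of its successors, delete the edges from $v$ into $C$ and take the reachable part. By the claim, none of these submodels is bisimilar to $\mathcal M$, and every submodel not bisimilar to $\mathcal M$ lies inside one of them. It suffices to model check each of them. ∎

**Corollary 10.** Consider deciding whether an existential formula has two $\equiv_{\mathcal O}$-inequivalent satisfying submodels in a given model. This is NP-hard for each of the 255 non-empty next-free operator sets $\mathcal O$, and is in P for the other 768.

**All behaviours of an acyclic model.** We next show that Theorem 8(2) does not extend to bisimilarity. From now on, $\mathcal M$ is acyclic and logarithms are binary.

A *selection* $S$ gives each world a non-empty set $S(v)$ of its successors. Its reachable part is a submodel. The *behaviour* of $v$ is its bisimilarity class under $S$. It determines, and is determined by, the label of $v$ and the set of behaviours in $S(v)$. The behaviour of $S$ is that of the root.

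Given a list $L$ of behaviours, we want a *new* selection, meaning one whose behaviour is not in $L$. Put $\lambda=\lceil\log(|L|+1)\rceil+2$, so that $2^\lambda-1>|L|+1$.

A world is *branching* if it has at least two successors in $\mathcal M$. The *rank* of a world is the largest number of branching worlds on a path from it. Let $\ell$ be the rank of the root.

Two distinct non-branching worlds are *twins* if they have equal labels and either have the same successor or are both sinks. Twins behave alike under every selection. Merging them preserves acyclicity and the set of behaviours, and selections lift back to the original model. We may therefore assume that there are no twins.

**Lemma 11.** If $\ell\ge2\lambda(\lambda^2+1)$, then $2^\lambda$ selections with distinct behaviours can be computed in time $2^\lambda n^{O(1)}$.

*Proof.* Choose a path $P=v_0,\dots,v_m$ from the root to a sink that contains $\ell$ branching worlds. We can choose it so that $v_{m-1}$ is a non-sink with only sinks as successors. Since there are no twins, we can also ensure $\eta(v_{m-1})\ne\eta(v_m)$.

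Let $\mathcal M_P$ be $\mathcal M$ with each $v_i$ restricted to its edge on $P$. In $\mathcal M_P$, the world $v_i$ has one trace $\tau_i$. These traces are distinct, since they become constant at different positions.

For each branching $v_i$, fix a *side edge* to a successor $u_i\ne v_{i+1}$. Call $i$ *neutral* if $\tau_{i+1}$ is the only trace of $u_i$ in $\mathcal M_P$, and *active* otherwise.

*Case 1: at least $2\lambda$ indices are active.* Order traces lexicographically. After reversing the order of labels if necessary, there are $\lambda$ indices $i$ for which $u_i$ has a trace smaller than $\tau_{i+1}$.

Working upwards from the sinks, let each world off $P$ keep one edge that gives it its least trace in $\mathcal M_P$. Add any subset of the $\lambda$ side edges. This does not change the greatest trace of any world. The behaviour of $v_i$ thus reveals whether its side edge is present. It also reveals the behaviour of $v_{i+1}$, as the successor behaviour with the greatest trace. All subsets therefore give distinct behaviours.

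*Case 2: fewer than $2\lambda$ indices are active.* For a neutral $i$, define its *ear* as follows. Start at $w_{i+1}=u_i$. From $w_j$, move to a successor $w_{j+1}\ne v_{j+1}$ as long as there is one, making the same choice whenever the same world is met.

Each $w_j$ has the single trace $\tau_j$ in $\mathcal M_P$, and so lies off $P$. Moreover $j<m$, since otherwise $w_j$ or one of its descendants would be a twin of $v_m$. The ear therefore ends at an index $j=:e(i)>i$ where $v_{j+1}$ is the only successor of $w_j$. As $w_j$ and $v_j$ are not twins, $v_{e(i)}$ is branching.

In particular, the last branching index is active. Among the branching indices there is thus a run of at least $\lambda^2$ neutral ones followed by an active index $a$. Turn this run into a tree with root $a$ by giving $i$ the parent $\min(e(i),a)$. The tree has at least $\lambda$ leaves, or a branch with at least $\lambda+1$ neutral indices.

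In the selections below, worlds on the ears of the run keep only their ear edge, the last of which returns to $P$. Other worlds off $P$ keep all edges. The world $v_a$ keeps its path edge and its side edge. Worlds of $P$ keep only their path edge unless stated otherwise.

Call $i$ *split* if $u_i$ and $v_{i+1}$ behave differently. The index $a$ is split, because $u_a$ retains all its traces from $\mathcal M_P$.

Say that a world *forks at distance $d$* if some walk of length $d$ from it ends at a world with two non-bisimilar successors. This depends only on its behaviour. A walk of length $i\le a$ from the root ends at $v_i$ or on an ear. So the root forks at distance $i$ exactly if $v_i$ keeps both edges and $i$ is split.

*Many leaves.* Add the side edges at all inner nodes of the tree and at any subset of $\lambda$ fixed leaves. If the parent $j$ of $i$ is split, then $v_{i+1}$ forks at distance $j-i-1$, whereas $u_i$ does not. Hence all indices of the tree are split, and the behaviour of the root determines the subset.

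*A long branch.* Let $i_0<\dots<i_t=a$ be a branch with $t\ge\lambda+1$. Keep both edges at $v_{i_0}$. At $v_{i_s}$ for $0<s<t$, keep the side edge, and keep or drop the path edge freely.

The index $i_{t-1}$ is split by the preceding argument. Suppose $j=i_{s+1}<a$ is split. The last world on the ear of $i_s$ has the sole successor $v_{j+1}$, whereas $v_j$ has the differently behaving successor $u_j$. These two worlds are reached from $u_{i_s}$ and $v_{i_s+1}$ by unbranched paths of equal length. Thus $i_s$ is split too.

By induction on $s$, both $u_{i_s}$ and $v_{i_s+1}$ are reachable: the ear of $i_s$ leads to $v_{i_{s+1}+1}$, and $P$ leads through $v_{i_{s+1}}$ to $u_{i_{s+1}}$. In particular, every $v_{i_s}$ is reached, so the fork criterion applies to it. The behaviour of the root determines all $t-1\ge\lambda$ choices. ∎

For models of small rank we count behaviours along trees. The *cost* of an out-tree is the sum of $\kappa(\delta)$ over the out-degrees $\delta$ of its inner nodes, where $\kappa(1)=0$, $\kappa(2)=1$, and $\kappa(\delta)=\delta\log\delta$ otherwise. A tree with $j$ leaves and out-degrees at most $D$ has cost at most $2j\log D$.

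**Lemma 12.** Let $T$ be an out-tree from $r$ in $\mathcal M$ whose leaves are branching worlds of one rank $i$. Fix a selection on the ranks below $i$. For each leaf $x$, fix a set $U_x$ of successors with distinct behaviours.

Let inner nodes keep exactly their edges in $T$, and let each leaf $x$ keep any non-empty subset of $U_x$. The resulting selections have at least
$$2^{-\operatorname{cost}(T)}\prod_x\big(2^{|U_x|}-1\big)$$
distinct behaviours.

*Proof.* The behaviour of an inner node with $\delta$ children determines the set of their behaviours. There are at most $2^{\kappa(\delta)}$ surjections from the children onto that set. A root behaviour is therefore compatible with at most $2^{\operatorname{cost}(T)}$ tuples of leaf behaviours, and each tuple determines the chosen subsets. ∎

**Lemma 13.** Let $1\le i\le\ell$. Suppose a selection on the ranks below $i$ has a new extension, and let $S$ be one whose submodel has the fewest edges. Let $V$ be the set of worlds of rank at least $i$ in that submodel. Then every spanning out-tree $T_0$ of $V$ in $S$ has cost $O(\ell^3\lambda^5)$.

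*Proof.* Put $d(v)=|S(v)|$. For $v\in V$, the members of $S(v)$ have distinct behaviours, since otherwise an edge could be dropped. By minimality, deleting edges at worlds of $V$ yields at most $|L|+1$ behaviours.

Let $T$ be a subtree of $T_0$ rooted at $r$ whose leaves have one rank and satisfy $d(x)\ge2$. Lemma 12 gives
$$\sum_{x\text{ leaf of }T}\log\big(2^{d(x)}-1\big)\le\lambda+\operatorname{cost}(T).\tag{1}$$
Each summand is at least $d(x)/2$. Lemma 12 applied to a single path also gives $d(v)<\lambda$.

Put $D=\lceil8\log\lambda\rceil$, and call $v\in V$ *heavy* if $d(v)>D$. For the set $X$ of heavy worlds of one rank, (1) yields
$$\tfrac12\sum_X d(x)\le\lambda+2|X|\log\lambda\le\lambda+\tfrac14\sum_X d(x).$$
Thus $\sum_Xd(x)\le4\lambda$. Deleting all edges that leave heavy worlds therefore cuts $T_0$ into at most $4\lambda\ell+1$ components.

Now let $X$ be the set of worlds with $d\ge2$ of one rank in one component. The root paths to $X$ form a tree $T$ with leaf set $X$ and out-degrees at most $D$. Put $s=\lceil4\log D\rceil$, and call a node *big* if at least $D^s$ leaves lie below it. Let $j$ be the number of big nodes without a big child.

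From each of these $j$ nodes, repeatedly follow a child with the most leaves below it. This passes at least $s$ branchings, so we find a subtree with $s$ binary branchings and $s+1$ leaves. Join these subtrees to the root and apply (1):
$$j(s+1)\log3\le\lambda+js+2j\log D.$$
It follows that $j\le\lambda$.

The big nodes lie on $j$ root paths, so at most $\lambda\ell$ of them branch in $T$. If the root is big, every leaf lies in the subtree of a non-big child of such a node. Otherwise $|X|<D^s$. In both cases $|X|\le\lambda\ell D^{s+1}=O(\lambda^2\ell)$.

Summing over ranks and components gives $O(\ell^3\lambda^3)$ worlds with $d\ge2$. Each contributes at most $\lambda^2$ to the cost. ∎

**Theorem 14.** The submodels of an acyclic model can be enumerated up to bisimilarity with $j$th delay $2^{O(\log^{17}(j+2))}n^{O(1)}$. In particular, the total time is $2^{\operatorname{polylog}N}n^{O(1)}$.

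*Proof.* Let $L$ contain the $j$ behaviours printed so far. If Lemma 11 applies, one of its selections is new. Otherwise $\ell=O(\lambda^3)$, and Lemma 13 bounds the cost by an integer $Q=O(\lambda^{14})$. Put $K=2Q+3\lambda$.

We use the universal sets of Naor, Schulman and Srinivasan [11]. For a set $U$ of size at most $n$, one can construct $2^{O(K)}\log n$ subsets of $U$, in time $2^{O(K)}n^{O(1)}$, whose intersections with any $Y\subseteq U$ of size at most $K$ include every subset of $Y$.

The algorithm fixes a selection rank by rank, with backtracking. Rank $0$ offers no choice. Suppose the ranks below $i$ are fixed. For each branching world $x$ of rank $i$, let $U_x$ contain one successor for each behaviour among its successors.

If some $|U_x|\ge\lambda$, choose $\lambda$ of its members. Lemma 12 for a path to $x$ then supplies a new selection, and we stop.

Otherwise, let $U$ consist of the edges from each $x$ to $U_x$. Branch over the members $F$ of a universal family for $U$. In the branch for $F$, each $x$ keeps its edges in $F$, or one arbitrary edge if there are none. After rank $\ell$, test whether the selection is new.

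We show that if the fixed part has a new extension, then so does one of these branches. Take $S$, $V$ and $T_0$ from Lemma 13. Let $X$ be the set of branching worlds $x\in V$ of rank $i$ with $|U_x|\ge2$.

- Suppose $\sum_X|U_x|\le K$. Some $F$ gives each $x\in X$ the behaviour it has under $S$. The other branching worlds of rank $i$ in $V$ have only one possible behaviour. Following $S$ on higher ranks reproduces its root behaviour.
- Otherwise, choose $X'\subseteq X$ with $2Q+2\lambda\le\sum_{X'}|U_x|\le K$. Apply Lemma 12 to the root paths to $X'$ in $T_0$. It gives at least $2^\lambda$ behaviours, so one is new. Among the branching worlds of rank $i$, that selection reaches only $X'$, and some $F$ agrees with it there.

The search tree has at most $(2^{O(K)}\log n)^\ell$ leaves. Since $(\ln n)^\ell\le\ell!\,n$, the time is $2^{O(\lambda^{17})}n^{O(1)}$. ∎

**The remaining gap.** Our last construction stores a graph with $m$ edges in a model with only $2^{O(m/\log m)}$ behaviours.

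**Theorem 15.** If the submodels of acyclic models can be enumerated up to bisimilarity in output-polynomial time, then 3-colourability of graphs with $m$ edges and no isolated vertices is decidable in time $2^{O(m/\log m)}$.

*Proof.* Take two differently labelled sinks. An unlabelled world whose successors are among them has three possible behaviours, which we call *colours*. Let $f_a$ be a world that has colour $a$ when it keeps all its edges.

Choose the least $d$ with $d\,2^{7d-1}\ge m$. A *kind* is a pair $(i,A)$, where $1\le i\le d$ and $A$ is a non-empty set of colours. For each non-empty set $B$ of kinds, give the root an unlabelled successor $v_B$. For each $(i,A)\in B$, give $v_B$ its own successor, labelled $y_i$ and with successors $f_a$ for $a\in A$.

Call the latter world a *slot* if $|A|=3$. There are $d\,2^{7d-1}$ slots. Assign a different slot to each edge $e=\{u,v\}$ of the graph, and replace its successors by $g_u,g_v,g_e$. These are unlabelled worlds, one per vertex and one per edge, each pointing to both sinks.

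In any submodel, a behaviour at depth two is a kind, and a behaviour at depth one is a set of kinds. Thus $N\le2^{2^{7d}}=2^{O(m/\log m)}$.

We claim that the root can show all non-empty sets of kinds exactly if the graph is 3-colourable. Given a colouring, give each $g_u$ the colour of $u$ and each $g_e$ the colour missing on $e$. Keep all other edges. Then $v_B$ has behaviour $B$ for every $B$.

Conversely, if all sets occur, at least $d\,2^{7d-1}$ worlds at depth two see three colours. Only slots can do so, and hence all slots do. The worlds $g_u$ then carry a proper colouring. Inspecting the enumerated representatives decides the instance. ∎

The Exponential Time Hypothesis [10] would exclude this running time, but that hypothesis is reported to have been refuted (see [4]). We do not know whether the refutation reaches $2^{O(m/\log m)}$, so we state Theorem 15 only as a reduction. None of our lower bounds uses the hypothesis.

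## 5 Conclusion and outlook

Unless P = NP, neither of the two polynomial-delay results considered here can be strengthened to remove duplicates under a next-free CTL equivalence. For existential specifications, the next operator marks exactly where a second inequivalent solution becomes easy to find.

For bisimilarity, output-polynomial enumeration remains open. So do extensions of Theorem 14 to non-trivial specifications and to models with cycles. Cycles require a new argument, because Lemma 11 fails for them: an unlabelled path of $m$ worlds with edges in both directions, whose first world is the root and also leads to a labelled sink, has only $O(m)$ behaviours.
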